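# The Price of Time Consistency for Law Invariant Coherent Risk Functions

Claude

*Autonomous unpublished manuscript*

We study the factor that is lost, in the worst case over problems with bounded nonnegative costs, when a law invariant coherent risk function of the total cost is replaced by the best composition of convex, lower semicontinuous conditional risk mappings. If the stages are uniformly nondegenerate, this factor converges with the horizon $T$ to the possibly infinite factor lost by the better of two criteria: the expectation and the worst case. For continuously distributed data and $T\ge2$, it is finite exactly when the risk function is equivalent to an $\mathcal L_p$ norm, and for $1<p<\infty$ it has order $2^{T(1-1/p)}$. For such data we also find the exact factor and an optimal composition for Conditional Value at Risk.

*Key words:* risk; time consistency; law invariance; dynamic programming; multistage stochastic programming

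*MSC2020 subject classification:* Primary: 90C15, 91G70; secondary: 90C39, 46E30

**1. Introduction.** There are two common ways of measuring the risk of a multistage decision. The first applies a coherent risk function, in the sense of Artzner et al. [2], to the total cost. The second, developed by Riedel [14] and Ruszczyński and Shapiro [15], composes *conditional risk mappings*, one for each stage. The first criterion is easy to interpret when it is law invariant, because it then depends only on the distribution of the total cost. The second is time consistent and leads to dynamic programming equations, which makes it usable in large applications (see Shapiro et al. [17]).

Kupper and Schachermayer [12] showed that these advantages can rarely be combined. On a rich filtered space, the only coherent functions with both properties are the expectation and the essential supremum. See also Shapiro [16] and, for two stages, Beiglböck et al. [4].

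Our objective is to find how much is lost by insisting on time consistency. Suppose that we wish to minimize a law invariant coherent function $\rho(X)$ of a bounded total cost $X\ge0$, and that we minimize instead a composition
$$R=\rho_1\circ\cdots\circ\rho_T \tag{1.1}$$
of convex, lower semicontinuous conditional risk mappings. The *price* of $R$ is the smallest $\kappa$ such that
$$R(X)\le R(Y)\quad\Longrightarrow\quad\rho(X)\le\kappa\rho(Y)\qquad\text{for all }X,Y\ge0. \tag{1.2}$$
Thus dynamic programming with $R$ solves the original problem within the factor $\kappa$. We denote by $\Pi_T(\rho)$ the infimum of the price over all compositions. The mappings $\rho_t$ may depend on the stage and on the whole history of the data. They need not be law invariant or positively homogeneous.

The expectation and the essential supremum are always available. Their prices are at most
$$M:=\sup_{X\ge0}\frac{\rho(X)}{\mathbb E X}\qquad\text{and}\qquad W:=\sup_{X\ge0}\frac{\|X\|_\infty}{\rho(X)},$$
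where the suprema are over all bounded nonzero costs, and may be infinite. We prove the following.

(a) If every stage has an event whose conditional probability stays uniformly away from zero and one, then
$$\lim_{T\to\infty}\Pi_T(\rho)=\min\{M,W\}.$$
Hence either every composition loses an unbounded factor as $T$ grows, or one of the two trivial criteria is asymptotically optimal.

(b) For continuously distributed data and $T\ge2$, the price is finite if and only if $\rho$ is equivalent to an $\mathcal L_p$ norm on nonnegative costs. For $1<p<\infty$ it equals $2^{T(1-1/p)}$, up to a factor that depends only on $\rho$.

(c) On trees with $N$ equally likely branches at each node, the price is at least a power, depending only on $N$, of the price of the better trivial criterion, divided by $(NT)^{2/3}$. We find its exact exponential rate whenever the risk of a rare event has a limiting power exponent.

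(d) For Conditional Value at Risk with tail probability $\alpha$, continuously distributed data, and $T\ge2$, the price is the root $\kappa>1$ of
$$\kappa(\kappa-1)^{T-1}=(1/\alpha-1)^{T-1}.$$

The approximation problem was posed by Iancu et al. [9], whose work is the closest to ours. On finite trees they consider the one-sided relations $R\le\rho\le\kappa R$ and $\rho\le R\le\kappa\rho$ for nonnegative costs. They identify the tightest coherent upper approximation, and show that computing the factor for a given pair is NP-hard. They also report a best lower approximation of Conditional Value at Risk for two stages, and note that more stages are considerably harder. Xin and Shapiro [19] bound given compositions by static risk functions. Each one-sided relation implies (1.2), so our lower bounds apply to both. Statement (a) reduces to the coherent form of the theorem of [12] when the price equals one.

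The composition in (1.2) is chosen before the optimization problem is known. Our bounds therefore do not cover methods that add the accumulated cost to the state (Bäuerle and Ott [3]), or that adapt the risk levels to the cost being evaluated (Pflug and Pichler [13]).

In §2 we reduce the problem to positively homogeneous mappings. In §3 we compute the price of the $\mathcal L_p$ norms, and in §4 we show why these norms are the only candidates for a finite price. Section 5 contains the proofs of (a)–(c), and §6 contains (d) and other examples. In §7 we consider linear problems, and the effect of trying many compositions and keeping the best policy.

**2. The price of a composition.** Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $\mathcal F_0\subset\mathcal F_1\subset\cdots$, where $\mathcal F_0$ is trivial. We write $\mathcal X_t:=\mathcal L_\infty(\Omega,\mathcal F_t,P)$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$, and denote by $\mathcal X_t^+$ the cone of nonnegative elements. Relations between random variables hold almost surely.

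**Definition 2.1.** A mapping $\rho_t:\mathcal X_t\to\mathcal X_{t-1}$ is a *conditional risk mapping* if it has the following properties:

(A1) *Convexity.* $\rho_t(cX+(1-c)Y)\le c\rho_t(X)+(1-c)\rho_t(Y)$ for $c\in[0,1]$.

(A2) *Monotonicity.* $X\le Y$ implies $\rho_t(X)\le\rho_t(Y)$.

(A3) *Translation equivariance.* $\rho_t(X+Y)=\rho_t(X)+Y$ for $Y\in\mathcal X_{t-1}$.

(A4) *Lower semicontinuity.* $X_n\uparrow X\in\mathcal X_t$ implies $\rho_t(X_n)\uparrow\rho_t(X)$.

It is *coherent* if it is also positively homogeneous. A *composition* is a function of the form (1.1). It is coherent if all its mappings are.

Conditions (A1)–(A3) are those of [15], and (A4) is automatic on a finite tree. We put $R_t:=\rho_{t+1}\circ\cdots\circ\rho_T$, so that $R_0=R$ and $R_T$ is the identity.

Every coherent conditional risk mapping has a representation
$$\rho_t(X)=\operatorname*{ess\,sup}_{z\in\mathcal A_t}\mathbb E_{t-1}[zX], \tag{2.1}$$
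where $\mathcal A_t$ is a set of $\mathcal F_t$-measurable functions $z\ge0$ with $\mathbb E_{t-1}z=1$. See [15] and, for the present spaces, Detlefsen and Scandolo [6]. Conversely, (2.1) always defines a coherent mapping. It implies that
$$\rho_t(YX)=Y\rho_t(X),\qquad Y\in\mathcal X_{t-1}^+. \tag{2.2}$$
In particular, the values of $\rho_t(X)$ on an event of $\mathcal F_{t-1}$ depend only on the values of $X$ on that event.

Throughout, $\rho$ is a law invariant coherent risk function on $\mathcal L_\infty[0,1]$. It is applied to random variables on $\Omega$ through their distributions. We use the known inequality $\rho(\mathbb E[X\mid\mathcal H])\le\rho(X)$, valid for every sigma subalgebra $\mathcal H$ (Jouini et al. [10]; Föllmer and Schied [7, §4.5]).

Let $\varphi(u)$ be the risk of the indicator of an event of probability $u$. Conditioning on an event of probability $u$ that contains $\{X>0\}$ gives
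$$\rho(X)\ge\frac{\varphi(u)}u\,\mathbb EX\qquad\text{if }X\ge0\text{ and }P(X>0)\le u. \tag{2.3}$$
Hence $\varphi$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and $u\le\varphi(u)\le1$. Subadditivity, applied to step functions, and monotonicity show that
$$M=\lim_{u\downarrow0}\frac{\varphi(u)}u,\qquad W=\lim_{u\downarrow0}\frac1{\varphi(u)}.$$

**Definition 2.2.** Let $f$ be $\rho$ or a norm $\|\cdot\|_p$. The *price* $\pi(f,R)\in[1,\infty]$ is the infimum of all $\kappa$ such that $R(X)\le R(Y)$ implies $f(X)\le\kappa f(Y)$ for $X,Y\in\mathcal X_T^+$. We set $\Pi_T(f):=\inf_R\pi(f,R)$.

For positively homogeneous $f$ and $g$, let $d(f,g)$ be the infimum of $b/a$ over all $a,b>0$ such that $af\le g\le bf$ on $\mathcal X_T^+$.

**Proposition 2.1.** *For every composition $R$, the limit $R^\infty(X):=\lim_{c\to\infty}R(cX)/c$ is a coherent composition, and $d(f,R^\infty)\le\pi(f,R)$. Consequently,*
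$$\Pi_T(f)=\inf\{d(f,R):R\text{ is a coherent composition}\}. \tag{2.4}$$

*Proof.* By (A2) and (A3), each $\rho_t$ is nonexpansive in the uniform norm. Subtracting $\rho_t(0)$ from $\rho_t$ therefore changes $R$ by a bounded amount, and in computing the limit we may assume that $\rho_t(0)=0$.

The conditional risk mappings $\rho_t^c(X):=\rho_t(cX)/c$ then increase with $c$ to a coherent mapping $\rho_t^\infty$. If $X^c\uparrow X$, then $\rho_t^c(X^c)\uparrow\rho_t^\infty(X)$, by (A4) applied to each fixed $\rho_t^{c_0}$. Since $R(cX)/c=\rho_1^c\circ\cdots\circ\rho_T^c(X)$, we obtain $R^\infty=\rho_1^\infty\circ\cdots\circ\rho_T^\infty$.

If $R^\infty(X)<R^\infty(Y)$, then $R(cX)<R(cY)$ for large $c$, and so $f(X)\le\pi(f,R)f(Y)$. By homogeneity, $d(f,R^\infty)\le\pi(f,R)$. For coherent $R$ the inequality $\pi(f,R)\le d(f,R)$ is immediate, and (2.4) follows. □

In proving lower bounds we may thus assume that $R$ is coherent and
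$$a\rho\le R\le b\rho\ \text{ on }\mathcal X_T^+,\qquad\kappa=b/a. \tag{2.5}$$
Taking $X=1$ shows that $a\le1\le b$. Formula (2.4) also yields
$$\Pi_T(f)\le d(f,g)\,\Pi_T(g),\qquad\Pi_T(\rho)\le\min\{M,W\}. \tag{2.6}$$
The restriction of a coherent composition to $\mathcal X_{T-1}$ is again a composition, so $\Pi_T$ is nondecreasing in $T$. Merging consecutive stages enlarges the class of compositions, and cannot increase the price.

Lower bounds require some randomness at each stage.

**Definition 2.3.** Stage $t$ is *$u$-fine* if $\Omega$ has a finite $\mathcal F_t$-measurable partition whose cells have conditional probabilities at most $u$, given $\mathcal F_{t-1}$. The data are *continuous* if, for all $t$ and $N$, there is such a partition into $N$ cells of conditional probability $1/N$. The *uniform $N$-ary tree* is the filtration generated by independent variables that are uniform on $\{1,\dots,N\}$, where $N\ge2$.

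The data are continuous, for example, if at every stage some observed variable has a continuous conditional distribution function given the past. No independence is needed.

**Assumption (B).** *There are $\delta>0$ and events $C_t\in\mathcal F_t$ such that $\delta\le P(C_t\mid\mathcal F_{t-1})\le1-\delta$ for all $t\ge1$.*

This holds for continuous data and for every sequence of independent, identically distributed, nonconstant observations. Under (B), a stage obtained by merging $k$ consecutive stages is $(1-\delta)^k$-fine.

**3. The price of power moments.** The norm $\|\cdot\|_p$ is a composition of conditional norms, but for $1<p<\infty$ these violate (A3). In this section we compute the cost of restoring that axiom. Let $1/p+1/q=1$, and define
$$\lambda_p(w):=\left(1+\frac{(1-w^{1/p})^q}{(1-w)^{q-1}}\right)^{1/q},\qquad0\le w<1. \tag{3.1}$$
We have $\lambda_p(w)>1$ and $\lambda_p(0)=2^{1-1/p}$. The function $\lambda_p$ is decreasing. Indeed, $1-w^{1/p}$ is decreasing, and so is $(1-w^{1/p})/(1-w)$, which is the slope of a chord of a concave function.

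For $w>0$ put $\mu:=w^{1/p}$. On a space with two points of probabilities $w$ and $1-w$, consider the density with values
$$z_1:=\frac\mu w,\qquad z_0:=\frac{1-\mu}{1-w}.$$
Its $\mathcal L_q$ norm is $\lambda_p(w)$. Hölder's inequality gives
$$1+s\mu\le\lambda_p(w)\bigl(1-w+w(1+s)^p\bigr)^{1/p},\qquad s\ge0. \tag{3.2}$$
Equality holds at the point $s=s(w)\ge0$ defined by $(1+s)^{p-1}=z_1/z_0$.

**Theorem 3.1.** *Let $1<p<\infty$.*

(i) *Suppose that each of the first $T$ stages has a partition into $N\ge2$ cells whose conditional probabilities are bounded away from zero. Then $\Pi_T(\|\cdot\|_p)\ge\lambda_p(1/N)^T$.*

(ii) *On the uniform $N$-ary tree, $\Pi_T(\|\cdot\|_p)=\lambda_p(1/N)^T$.*

(iii) *For every filtration, $\Pi_T(\|\cdot\|_p)\le2^{T(1-1/p)}$. Equality holds for continuous data.*

*Proof.* Write $|X|_t:=(\mathbb E_tX^p)^{1/p}$ for $X\ge0$.

To prove (i), let $R$ be coherent and $\lambda:=\lambda_p(1/N)$. We show by backward induction that, for each $t$, there are $X,Y\in\mathcal X_T^+$ with
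$$R_t(X)\le1\le R_t(Y),\qquad|X|_t\ge\max\{1,\lambda^{T-t}|Y|_t\}. \tag{3.3}$$
For $t=T$ take $X=Y=1$. Suppose that (3.3) holds at some $t\ge1$, and let $C_1,\dots,C_N$ be the cells of stage $t$. The weights
$$w_j:=\frac{\mathbb E_{t-1}[\mathbb 1_{C_j}X^p]}{\mathbb E_{t-1}[X^p]}$$
sum to one. They are bounded away from zero, because $X$ is bounded and $|X|_t\ge1$. Let $w\le1/N$ be the smallest weight. Let $C\in\mathcal F_t$ coincide with $C_j$ on the event where $j$ is the first index with $w_j=w$. The functions
$$\mu:=w^{1/p},\qquad s:=s(w),\qquad\sigma:=\rho_t(\mathbb 1_C),\qquad r:=\frac{1+s\mu}{1+s\sigma}$$
are bounded and $\mathcal F_{t-1}$-measurable. Define
$$Y':=\frac{1+s\mathbb 1_C}{1+s\sigma}\,Y,\qquad X':=\begin{cases}X&\text{on }\{\sigma\ge\mu\},\\(r/\mu)\mathbb 1_CX&\text{on }\{\sigma<\mu\}.\end{cases}$$

By (A3) and (2.2), $\rho_t(1+s\mathbb 1_C)=1+s\sigma$, and therefore $R_{t-1}(Y')\ge1$. On $\{\sigma<\mu\}$ we have $r\sigma\le\mu$, so $R_{t-1}(X')\le1$ on both events. Moreover,
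$$|X'|_{t-1}=\max\{1,r\}\,|X|_{t-1}\ge1.$$
By (3.3) and the case of equality in (3.2),
$$\lambda^{T-t}|Y'|_{t-1}\le\frac{(1-w+w(1+s)^p)^{1/p}}{1+s\sigma}\,|X|_{t-1}=\frac r{\lambda_p(w)}\,|X|_{t-1}\le\frac{|X'|_{t-1}}\lambda.$$
This proves (3.3) at $t-1$. At $t=0$ we obtain (i).

For the upper bounds, let $\lambda:=\lambda_p(1/N)$ in case (ii), and $\lambda:=2^{1/q}$ in case (iii). Define $\rho_t$ by (2.1), with $\mathcal A_t$ consisting of all conditional densities that satisfy $\mathbb E_{t-1}z^q\le\lambda^q$. This is a conditional version of the higher moment risk function of Krokhmal [11]. We claim that
$$|X|_{t-1}\le\rho_t(X)\le\lambda|X|_{t-1},\qquad X\in\mathcal X_t^+. \tag{3.4}$$

The second inequality is Hölder's. For the first, let $h:=(X/|X|_{t-1})^{p-1}$, with $h:=1$ where $|X|_{t-1}=0$. Then $\mathbb E_{t-1}h^q=1$, $\mathbb E_{t-1}h\le1$, and $\mathbb E_{t-1}[hX]=|X|_{t-1}$. Choose an $\mathcal F_{t-1}$-measurable $c\in[0,1]$ such that $z:=\max\{h,c\}$ has conditional mean one. Since $z\ge h$, it suffices to verify that $z\in\mathcal A_t$. In case (iii) this follows from $z^q\le h^q+1$.

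In case (ii), fix a node and use $z_0,z_1$ with $w=1/N$. On at least one branch $h\ge1\ge c$. If $c\le z_0$, it follows that
$$\mathbb E_{t-1}z^q\le1+(1-1/N)z_0^q=\lambda^q.$$
If $c>z_0$, then $z$ lies in the simplex of densities bounded below by $z_0$. Each vertex of this simplex equals $z_1$ on one branch and $z_0$ on the others, and so has norm $\lambda$. Hence $z\in\mathcal A_t$ again.

Iterating (3.4) gives $\|X\|_p\le R(X)\le\lambda^T\|X\|_p$. The equalities now follow from (i), with $N\to\infty$ for continuous data. □

**4. Risk functions with a finite price.** We say that $\rho$ is *equivalent to $\|\cdot\|_p$* if the ratio $\rho(X)/\|X\|_p$ stays between two positive constants for all bounded nonzero $X\ge0$. We write $x\approx_\Gamma y$ if $y/\Gamma\le x\le\Gamma y$.

The next theorem is related to the characterizations of $\mathcal L_p$ by block bases and by mixed norms; see Zippin [20] and Boccuto et al. [5]. The device of replacing the value of a function by the size of an event comes from that theory. Here we must also deal with atoms, and with second-stage mappings that vary with the history.

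**Theorem 4.1.** *Let $\kappa<\infty$. Suppose that for every $\eta>0$ there are a filtration with two $\eta$-fine stages and a coherent composition $R=\rho_1\circ\rho_2$ with $d(\rho,R)\le\kappa$. Then $\rho$ is equivalent to $\|\cdot\|_p$ for some $p\in[1,\infty]$.*

*Proof.* Put $\Gamma:=128\kappa^4$. We first show that
$$\rho(\varphi(V))\approx_\Gamma\varphi(\mathbb EV) \tag{4.1}$$
for every step function $V$ with values in $[0,1]$. Let $v_1,\dots,v_J$ be the positive values of $V$, and $u_1,\dots,u_J$ their probabilities. Set $\varepsilon:=1/(8J)$, and choose $\eta$ not exceeding $\varepsilon$ or any of the numbers $v_j$ and $u_j/4$. Take the corresponding $R$, satisfying (2.5).

By adding cells one at a time, we see that every event of $\mathcal F_1$ of probability at least $u$ contains an event of $\mathcal F_1$ with probability in $[u,u+\eta]$. In the same way we find $B_j\in\mathcal F_2$ with $v_j\le P(B_j\mid\mathcal F_1)\le2v_j$.

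Fix $j$, and put $G_j:=\rho_2(\mathbb 1_{B_j})$ and $\gamma(u):=\varphi(uv_j)/\varphi(u)$. We have $\gamma(u')\approx_2\gamma(u)$ for $u\le u'\le2u$. Let $C\in\mathcal F_1$ have positive probability. Since $R(\mathbb 1_{C\cap B_j})=\rho_1(\mathbb 1_CG_j)$, inequalities (2.5) show that
$$G_j\ge s\text{ on }C\ \Longrightarrow\ s\le2\kappa\gamma(P(C)),\qquad G_j\le s\text{ on }C\ \Longrightarrow\ s\ge\gamma(P(C))/\kappa. \tag{4.2}$$

Let $s_-\le s_0\le s_+$ be the quantiles of $G_j$ of orders $\varepsilon$, $1/2$, and $1-\varepsilon$. Apply (4.2) to subsets of $\{G_j\ge s_+\}$ and $\{G_j\le s_-\}$ with probabilities in $[\varepsilon,2\varepsilon]$. This gives
$$s_+\le4\kappa\gamma(\varepsilon)\le8\kappa^2s_-.$$
The events $\{G_j\ge s_0\}$ and $\{G_j\le s_0\}$ have probabilities in $[1/2,1]$, and $\gamma(1)=\varphi(v_j)$. Hence (4.2) also gives $s_0\approx_{4\kappa}\varphi(v_j)$. Therefore,
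$$G_j\approx_{32\kappa^3}\varphi(v_j) \tag{4.3}$$
outside an event of probability at most $2\varepsilon$.

The event on which (4.3) holds for all $j$ has probability at least $3/4$. Inside it choose disjoint events $C_j\in\mathcal F_1$ with $u_j/2\le P(C_j)\le3u_j/4$, and set
$$X:=\sum_j\mathbb 1_{C_j\cap B_j},\qquad Y:=\sum_j\varphi(v_j)\mathbb 1_{C_j}.$$
By (4.3), $R(X)\approx_{32\kappa^3}R(Y)$, and hence $\rho(X)\approx_{32\kappa^4}\rho(Y)$.

The function $X$ is an indicator with $\mathbb EX\approx_2\mathbb EV$, so $\rho(X)\approx_2\varphi(\mathbb EV)$. The variable $Y$ is stochastically dominated by $\varphi(V)$. On an atomless space, $\varphi(V)$ is the sum of two variables that take the values $\varphi(v_j)$ with probabilities $u_j/2$, and each of them is stochastically dominated by $Y$. Thus $\rho(Y)\approx_2\rho(\varphi(V))$, and (4.1) follows.

Taking $V$ with one positive value, we obtain $\varphi(uv)\approx_\Gamma\varphi(u)\varphi(v)$. The function $\psi(s):=-\ln\varphi(e^{-s})$, $s\ge0$, therefore satisfies
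$$0\le\psi(s)\le s,\qquad|\psi(s+s')-\psi(s)-\psi(s')|\le\ln\Gamma.$$
We use the argument of Hyers [8]. Terms $n$ and $n+1$ of the sequence $2^{-n}\psi(2^ns)$ differ by at most $2^{-n-1}\ln\Gamma$. Its limit is additive in $s$, lies in $[0,s]$, and is within $\ln\Gamma$ of $\psi(s)$. Being additive and nonnegative, the limit equals $\theta s$ for some $\theta\in[0,1]$. Hence $\varphi(u)\approx_\Gamma u^\theta$ for $u>0$.

If $\theta=0$, then $W\le\Gamma$, and the assertion holds with $p=\infty$. Otherwise put $p:=1/\theta$. For a step function $Z$ with values in $[0,1]$, relation (4.1) with $V=Z^p$ gives $\rho(Z)\approx_{\Gamma^3}\|Z\|_p$. Homogeneity and uniform approximation complete the proof. □

**5. Long horizons.** It remains to treat $p=1$ and $p=\infty$, that is, $M<\infty$ and $W<\infty$. The idea in the first case is as follows. The weights that successive mappings give to rare events multiply along a scenario. If their product is bounded, then every scenario passes through a nearly risk-neutral stage. A rare loss placed at that stage receives little extra weight.

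The stage in question is random. Suppose that $\tau$ takes values in $\{t_0,\dots,T\}$, that $\{\tau=t\}\in\mathcal F_{t-1}$, and that $X=\sum_t\mathbb 1_{\{\tau=t\}}X_t$ with $X_t\in\mathcal X_t$. For a coherent composition and a constant $c$,
$$\rho_t(X_t)\le c\text{ on }\{\tau=t\}\text{ for all }t\quad\Longrightarrow\quad R_{t_0-1}(X)\le c. \tag{5.1}$$
Indeed, (2.2) and backward induction show that $R_{t-1}(X)\le c$ on $\{\tau\ge t\}$. The same holds with both inequalities reversed.

**Lemma 5.1.** *Let $R$ be a coherent composition of $T$ stages, each of them $u$-fine. Let $s_t$ be the essential supremum of the family $\mathcal A_t$ in (2.1).*

(i) *If $R(X)\le L\,\mathbb EX$ on $\mathcal X_T^+$, then $s_1\cdots s_T\le L$, with the convention $0\cdot\infty=0$.*

(ii) *If $\min_{t_0\le t\le T}s_t\le m$ for a constant $m>0$, then there is an $\mathcal F_T$-measurable $Z\ge0$ such that*
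$$P(Z>0)\le u,\qquad\mathbb E_{t_0-1}Z=1/m,\qquad R_{t_0-1}(Z\wedge h)\le1\quad\text{for all }h>0.$$

*Proof.* For $z_t\in\mathcal A_t$ and $C\in\mathcal F_T$, we have $\mathbb E[z_1\cdots z_T\mathbb 1_C]\le R(\mathbb 1_C)\le LP(C)$. Hence $z_1\cdots z_T\le L$. Each $s_t$ is the supremum of a countable subfamily of $\mathcal A_t$, which proves (i).

For (ii), let $\tau$ be the first $t\ge t_0$ with $P(s_t\le m\mid\mathcal F_{t-1})>0$. An event is contained, up to a null set, in the set where its conditional probability is positive. Hence $\tau\le T$. On $\{\tau=t\}$, let $D_t$ be the intersection of $\{s_t\le m\}$ with the first cell of stage $t$ for which this intersection has positive conditional probability. Put
$$Z:=\sum_{t=t_0}^T\mathbb 1_{\{\tau=t\}}\frac{\mathbb 1_{D_t}}{m\,P(D_t\mid\mathcal F_{t-1})}.$$
The first two properties are immediate. Since $\rho_t(X)\le\mathbb E_{t-1}[s_tX]$ for $X\ge0$, the third follows from (5.1). □

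**Proposition 5.1.** *Suppose that each of the first $T$ stages is $u$-fine. Then*
$$\Pi_T(\rho)\ge\frac{\varphi(u)}u\,M^{-1/T}\ \text{ if }M<\infty,\qquad\Pi_T(\rho)\ge\frac1{\varphi(u)}\,W^{-1/T}\ \text{ if }W<\infty.$$

*Proof.* Let $R$ satisfy (2.5). If $M<\infty$, apply Lemma 5.1 with $L=bM$, $m=(bM)^{1/T}$, and $t_0=1$. By (2.3), letting $h\to\infty$, we get $a\varphi(u)/(um)\le1$. Thus
$$\frac ba\ge b^{1-1/T}\,\frac{\varphi(u)}u\,M^{-1/T},$$
and the first bound follows because $b\ge1$.

Now let $W<\infty$. Define $r_t:=\rho_t(\mathbb 1_C)$ on each cell $C$ of stage $t$. We claim that $r_1\cdots r_T\ge a/W$. Otherwise there are cells $C_t$ and positive rationals $c_t$, with $c_1\cdots c_T<a/W$, such that
$$D:=\bigcap_{t=1}^T\bigl(C_t\cap\{\rho_t(\mathbb 1_{C_t})\le c_t\}\bigr)$$
has positive probability. Repeated use of (2.2) gives $R(\mathbb 1_D)\le c_1\cdots c_T$, whereas (2.5) gives $R(\mathbb 1_D)\ge a/W$. This proves the claim.

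Put $r:=(a/W)^{1/T}$, and let $\tau$ be the first stage at which some cell $C$ satisfies $\rho_t(\mathbb 1_C)\ge r$. By the claim, $\tau\le T$. Let $X$ be the indicator of the first such cell at stage $\tau$. Then $P(X=1)\le u$, and the reversed form of (5.1) gives $r\le R(X)\le b\varphi(u)$. Hence $b/a\ge a^{1/T-1}W^{-1/T}/\varphi(u)$, and the second bound follows because $a\le1$. □

We are now ready for the main result.

**Theorem 5.1.** *Under Assumption (B), every law invariant coherent risk function $\rho$ satisfies*
$$\lim_{T\to\infty}\Pi_T(\rho)=\min\{M,W\}\in[1,\infty].$$

*Proof.* The sequence is nondecreasing, and by (2.6) its limit $\Pi$ is at most $\min\{M,W\}$. We may assume that $\Pi<\infty$.

Merge the first $2k$ stages into two stages of length $k$. They are $(1-\delta)^k$-fine, and $k$ is arbitrary. By Theorem 4.1, with $\kappa=\Pi+1$, the function $\rho$ is equivalent to some $\|\cdot\|_p$. If $1<p<\infty$, then Theorem 3.1(i), with $N=2$, and (2.6) imply that $\Pi_T(\rho)\to\infty$. Hence $M<\infty$ or $W<\infty$.

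Next merge the first $nk$ stages into $n$ stages of length $k$, and apply Proposition 5.1 with $u=(1-\delta)^k$. Letting $n$ and $k$ tend to infinity gives $\Pi\ge M$ in the first case, and $\Pi\ge W$ in the second. □

For continuous data we obtain a classification at every horizon.

**Theorem 5.2.** *Suppose that the data are continuous and $T\ge2$. Then $\Pi_T(\rho)<\infty$ if and only if $\rho$ is equivalent to $\|\cdot\|_p$ for some $p\in[1,\infty]$. In that case, with $D:=d(\rho,\|\cdot\|_p)$, which does not depend on $T$,*
$$\begin{aligned}M^{1-1/T}&\le\Pi_T(\rho)\le M&&\text{if }p=1,\\D^{-1}2^{T(1-1/p)}&\le\Pi_T(\rho)\le D\,2^{T(1-1/p)}&&\text{if }1<p<\infty,\\W^{1-1/T}&\le\Pi_T(\rho)\le W&&\text{if }p=\infty.\end{aligned}$$

*Proof.* Since $\Pi_2\le\Pi_T$, necessity follows from Theorem 4.1. The bounds follow from (2.6), Theorem 3.1(iii), and Proposition 5.1 with $u\downarrow0$. They also prove sufficiency. □

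On a finite tree the price is always finite, and the question is how fast it grows. Consider the uniform $N$-ary tree with $T$ stages. Define $\theta\in[0,1]$ by $\varphi(N^{-T})=N^{-\theta T}$. The expectation has price $N^{(1-\theta)T}$ and the maximum has price $N^{\theta T}$. In both cases the extreme ratios are attained by a constant and by the indicator of one scenario. Let $L_T$ be the smaller of these two prices.

Let $\Delta\ge1$ be the smallest number such that
$$\varphi(N^{-k})\approx_\Delta N^{-\theta k},\qquad k=0,\dots,T.$$
Finally, put $\lambda:=\lambda_{1/\theta}(1/N)$ if $0<\theta<1$, and $\lambda:=1$ otherwise. All these quantities are determined by the values of $\rho$ on $T$ indicators.

**Theorem 5.3.** *On the uniform $N$-ary tree,*
$$\max\left\{\Delta,\ \frac{\lambda^T}{(NT\Delta)^2}\right\}\le\Pi_T(\rho)\le(NT\Delta)^2\lambda^T \tag{5.2}$$
*and*
$$(NT)^{-2/3}\,L_T^{1/(30\ln N)}\le\Pi_T(\rho)\le L_T. \tag{5.3}$$
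*If $\ln\varphi(u)/\ln u\to1/p$ as $u\downarrow0$, then $\Pi_T(\rho)^{1/T}$ tends to $\lambda_p(1/N)$ for $1<p<\infty$, and to one for $p\in\{1,\infty\}$.*

*Proof.* Let $R$ satisfy (2.5). For a node $v$ of depth $t\ge1$, let $r(v)$ be the value of $\rho_t(\mathbb 1_v)$ at its parent. By (2.2), the value of $R$ on the indicator of a scenario is the product of $r$ along it. All these products lie between $aN^{-\theta T}$ and $bN^{-\theta T}$. In particular, $r>0$.

Suppose that $\ell$ stages remain after a given node, and that the product of $r$ along every continuation is at most $c^\ell$, where $c>0$. We claim that, for $0\le k\le\ell$, some event has conditional probability $N^{-k}$ and conditional risk at most $c^k$ at this node. This is clear for $k=0$ and $k=\ell$. For other $k$ we use induction on $\ell$.

If some child $v$ has $r(v)\le c$, apply the induction hypothesis below $v$, with $k-1$. The resulting event has risk at most
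$$r(v)\bigl(c^\ell/r(v)\bigr)^{(k-1)/(\ell-1)}\le c^k.$$
Otherwise, the products below every child are at most $c^{\ell-1}$. We then apply the hypothesis below each child, with $k$, and take the union of the events. This proves the claim. The same proof works with all bounds on products and risks reversed.

At the root, the two versions of the claim give
$$a\varphi(N^{-k})\le b^{k/T}N^{-\theta k},\qquad b\varphi(N^{-k})\ge a^{k/T}N^{-\theta k}.$$
As $a\le1\le b$, we conclude that $\Delta\le b/a$. Hence $\Pi_T(\rho)\ge\Delta$.

Now let $x_1\ge x_2\ge\cdots$ be the values of $X\ge0$ on the $N^T$ scenarios, and put $y_k:=x_{N^{T-k}}$. The rearranged function dominates $y_k$ times the indicator of the first $N^{T-k}$ scenarios. It is dominated by the sum, over $k=1,\dots,T$, of $y_k$ times the indicator of the first $N^{T-k+1}$ scenarios. Therefore,
$$\max_{1\le k\le T}y_k\varphi(N^{-k})\le\rho(X)\le NT\max_{1\le k\le T}y_k\varphi(N^{-k}).$$
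The same estimates hold for $\|\cdot\|_{1/\theta}$, with $u^\theta$ in place of $\varphi(u)$. Hence $d(\rho,\|\cdot\|_{1/\theta})\le(NT\Delta)^2$. The rest of (5.2) follows from (2.6) and Theorem 3.1(ii), the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ having price one.

By (5.2), $\Pi_T(\rho)^3\ge\lambda^T/(NT)^2$. Put $w:=1/N$. Inequality (3.2), with $1+s=1/\mu$, gives
$$\ln\lambda\ge g(\theta):=\ln(2-w^\theta)-\theta\ln(2-w).$$
The function $g$ is concave and vanishes at $0$ and $1$. The value $g(1/2)$ decreases with $w$, and exceeds $1/20$ at $w=1/2$. Thus $\ln\lambda\ge\min\{\theta,1-\theta\}/10$, which yields (5.3).

Under the last assumption, $\theta\to1/p$ and $\ln\Delta=o(T)$ as $T\to\infty$. The limit follows from (5.2) if $1<p<\infty$, and from $\Pi_T(\rho)\le L_T$ otherwise. □

**6. Examples of risk functions.** We begin with Conditional Value at Risk with tail probability $\alpha\in(0,1)$,
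$$\mathrm{CV@R}_\alpha(X):=\max\{\mathbb E[zX]:\ 0\le z\le1/\alpha,\ \mathbb Ez=1\}.$$
Here $\varphi(u)=\min\{u/\alpha,1\}$ and $M=1/\alpha$. The conditional version is given by (2.1), with $\mathcal A_t$ consisting of all conditional densities bounded by $1/\alpha$. For $T\ge2$, let $\kappa_T\in(1,M)$ be the unique solution of
$$\kappa=1+(M-1)\kappa^{-1/(T-1)}. \tag{6.1}$$

**Theorem 6.1.** *Let $\rho=\mathrm{CV@R}_\alpha$ and $T\ge2$.*

(i) *Let $R$ be the composition of conditional $\mathrm{CV@R}$ mappings with tail probability $\alpha\kappa_T$ at stage $1$, and $\kappa_T^{-1/(T-1)}$ at stages $2,\dots,T$. For every filtration, $R\le\rho\le\kappa_TR$ on $\mathcal X_T^+$.*

(ii) *If each of the first $T$ stages is $u$-fine, with $u\le\alpha$, then $\Pi_T(\rho)\ge\kappa_T-2u/\alpha$.*

*In particular, for continuous data $\Pi_T(\rho)=\kappa_T$, and the composition in* (i) *is optimal.*

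*Proof.* (i) Put $m:=\kappa_T^{1/(T-1)}$. The conditional suprema defining $R$ are attained, and a product of densities $z_t\in\mathcal A_t$ is bounded by $(M/\kappa_T)m^{T-1}=M$. Hence $R\le\rho$, as in [19].

For the other inequality, let $z$ be an $\mathcal F_T$-measurable density bounded by $M$, and consider the martingale
$$H_t:=\frac Mm+\Bigl(1-\frac1m\Bigr)\mathbb E_tz.$$
It takes values in $[M/m,M]$. Moreover, $H_T\ge z$, and $H_0=\kappa_T$ by (6.1). The ratios $H_t/H_{t-1}$ are therefore conditional densities, bounded by $M/\kappa_T$ for $t=1$ and by $m$ for $t\ge2$. For $X\ge0$ it follows that
$$\kappa_TR(X)\ge\mathbb E[H_TX]\ge\mathbb E[zX].$$
Maximizing over $z$ proves (i).

(ii) Let $R$ be any coherent composition satisfying (2.5), and let $s_t$ be as in Lemma 5.1. If $\{s_1\le s\}$ has positive probability, it contains an event $C\in\mathcal F_1$ with $0<P(C)\le u$. Then $aMP(C)\le R(\mathbb 1_C)\le sP(C)$. Hence $s_1\ge aM$. Lemma 5.1(i), with $L=bM$, now gives $s_2\cdots s_T\le\kappa$.

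Let $Z$ be given by Lemma 5.1(ii), with $t_0=2$ and $m:=\kappa^{1/(T-1)}$. Choose $B\in\mathcal F_1$ with $\alpha\le P(B)\le\alpha+u$, and put
$$X:=\mathbb 1_B+\mathbb 1_{B^c}(Z\wedge h).$$
We have $R_1(X)\le1$, and so $\rho(X)\le1/a\le\kappa$.

Let $S:=B^c\cap\{Z>0\}$. The function equal to $M$ on $S$, to $(1-MP(S))/P(B)$ on $B$, and to zero elsewhere is a density bounded by $M$. Using it to estimate $\rho(X)$, and letting $h\to\infty$, we obtain
$$\kappa\ge\frac{M(1-\alpha-u)}m+1-Mu\ge1+(M-1)\kappa^{-1/(T-1)}-2Mu.$$
The difference between the two sides of (6.1) has derivative at least one in $\kappa$. Hence $\kappa\ge\kappa_T-2Mu$. □

**Remark 6.1.** For $\alpha=0.05$ we have $\kappa_2\approx4.9$, $\kappa_{12}\approx15.8$, and $\kappa_{120}\approx19.5$. For continuous data the risk-neutral criterion has price $20$.

Repeating $\mathrm{CV@R}_\alpha$ at every stage can be much worse. Let $Y$ be the indicator of an intersection of $T$ cells, each of conditional probability $1/N\le\alpha$. Then $R(Y)/\rho(Y)=\alpha^{1-T}$, so the price of that composition is at least $\alpha^{1-T}$.

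**Example 6.1.** The mean–semideviation function of order $p\in[1,\infty)$,
$$\rho(X):=\mathbb EX+c\,\|(X-\mathbb EX)_+\|_p,\qquad0<c\le1,$$
is the static counterpart of [15, Example 6.1]. For $X\ge0$ we have $c\|X\|_p\le\rho(X)\le(1+c)\|X\|_p$.

Let $p>1$. By Theorem 3.1 and (2.6), the price is within the factor $(1+c)/c$ of $2^{T(1-1/p)}$ for continuous data, and of $\lambda_p(1/N)^T$ on the uniform $N$-ary tree. The exponential rate does not depend on $c$. For $p=2$ it is $\sqrt2$ for continuous data, and $(4-2\sqrt2)^{1/2}\approx1.082$ on the binary tree. For $p=1$, in contrast, the price tends to $M=1+c$ under Assumption (B).

**Example 6.2.** The function $(1-c)\mathbb E+c\,\mathrm{CV@R}_\alpha$, $0\le c\le1$, is the static counterpart of [15, Example 6.2]. It has $M=1-c+c/\alpha$. For continuous data, no composition improves on the price of the expectation by more than the factor $M^{1/T}$.

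**Example 6.3.** The entropic value at risk of Ahmadi-Javid [1] is the supremum of $\mathbb E[zX]$ over densities with $\mathbb E[z\ln z]\le r$, where $r>0$. For small $u$, the value $\varphi(u)$ has order $1/\ln(1/u)$. Hence this function is not equivalent to any $\mathcal L_p$ norm.

The proportional hazards function of Wang [18] is given, for $X\ge0$ and $0<\theta<1$, by $\int_0^\infty P(X>s)^\theta\,ds$. It has $\varphi(u)=u^\theta$. However, the function $\sum_{k=1}^n2^{k\theta}\mathbb 1_{[0,2^{-k}]}$ has risk $n$, and its $\mathcal L_{1/\theta}$ norm has order $n^\theta$.

By Theorem 5.2, both risk functions have infinite price for continuous data, already with two stages.

**7. Multistage risk optimization problems.** Consider a multistage problem whose feasible policies have bounded nonnegative total costs. Under the regularity conditions of [15, §7], a policy that minimizes a composition $R$ can be found from dynamic programming equations. By Definition 2.2, its risk $\rho$ is within the factor $\pi(\rho,R)$ of the optimum.

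Our lower bounds concern a choice between two costs. The loss persists, up to a constant factor, when the feasible set is convex and the cost is affine in the decision.

**Proposition 7.1.** *For every composition $R$ and $0<c<\Pi_T(\rho)$, there are nonzero $X,Y\in\mathcal X_T^+$ such that every solution $\bar x$ of*
$$\min_{0\le x\le1}R\bigl(xX+(1-x)Y\bigr)$$
*satisfies $\rho(\bar xX+(1-\bar x)Y)\ge(c/4)\rho(Y)$.*

*Proof.* Since $d(\rho,R^\infty)>c$, we can find nonzero $X,Y\ge0$ with $\rho(X)=(c/2)\rho(Y)$ and $R^\infty(X)<R^\infty(Y/2)$. After multiplying both by a large constant, we have $R(X)<R(Y/2)$. For $x\le1/2$ the cost dominates $Y/2$, so $\bar x>1/2$. The optimal cost therefore dominates $X/2$. □

In practice one may solve the problem with several compositions, and keep the policy with the smallest value of $\rho$. Let $R^1,\dots,R^K$ be compositions, and let $\mathcal S\subset\mathcal X_T^+\setminus\{0\}$ be a finite set of feasible costs. The loss of this procedure, with ties broken in its favor, is
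$$\frac{\min\{\rho(X):X\text{ minimizes some }R^j\text{ over }\mathcal S\}}{\min\{\rho(X):X\in\mathcal S\}}.$$
We define $\Pi_T^K(\rho)$ by taking the supremum over $\mathcal S$, and then the infimum over $R^1,\dots,R^K$.

**Theorem 7.1.** (i) *For all $K$ and $T$, we have $\Pi_T^K(\rho)\ge\Pi_T(\rho)/K$.*

(ii) *Suppose that Assumption (B) holds, $M<\infty$, and $\ln K_T=o(T)$. Then $\Pi_T^{K_T}(\rho)\to M$.*

*Proof.* In both parts we construct a set $\mathcal S=\{Y,X_1,\dots,X_K\}$ with $R^j(X_j)<R^j(Y)$ for every $j$. No composition then selects $Y$, and the loss is at least $\min_j\rho(X_j)/\rho(Y)$. It suffices to do this for coherent compositions. Indeed, strict inequalities for $(R^j)^\infty$ carry over to $R^j$ when $\mathcal S$ is multiplied by a large constant.

(i) Let $0<c<\Pi_T(\rho)$. Choose $X_j,Y_j\ge0$ with $\rho(X_j)=c$, $\rho(Y_j)=1$, and $R^j(X_j)<R^j(Y_j)$. The cost $Y:=\sum_jY_j$ has $\rho(Y)\le K$ and satisfies the required inequalities.

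(ii) The expectation gives the upper bound $M$. For the lower bound, fix $k$ and $\varepsilon\in(0,1/2)$, and put $u:=(1-\delta)^k$, $n:=\lfloor T/k\rfloor$, and $K:=K_T$. We use only $\mathcal F_{nk}$-measurable costs, and merge the stages into $n$ stages of length $k$. Let $m:=(KM^2/\varepsilon)^{1/n}$. For each $j$ there are two cases.

If some $Y_j\ge0$ has $\rho(Y_j)=\varepsilon/K$ and $R^j(Y_j)>M$, let $X_j$ be the constant $M$.

Otherwise $R^j\le(KM/\varepsilon)\rho\le(KM^2/\varepsilon)\mathbb E$ on nonnegative costs. Put $Y_j:=0$ and $X_j:=(1-\varepsilon)(Z\wedge h)$, where $Z$ is given by Lemma 5.1 with $t_0=1$. Then $R^j(X_j)<1$.

By (2.3), for large $h$ we have in both cases
$$\rho(X_j)\ge(1-2\varepsilon)\frac{\varphi(u)}{um}.$$
The cost $Y:=1+\sum_jY_j$ satisfies $\rho(Y)\le1+\varepsilon$ and $R^j(X_j)<R^j(Y)$ for every $j$. Since $m\to1$ as $T\to\infty$,
$$\liminf_{T\to\infty}\Pi_T^{K_T}(\rho)\ge\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{\varphi(u)}u.$$
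Letting $\varepsilon\downarrow0$ and $k\to\infty$ completes the proof. □

Thus a list of subexponentially many compositions, fixed in advance, does not reduce the exponential rates in Example 6.1. For Conditional Value at Risk, under Assumption (B), its worst-case guarantee is asymptotically no better than that of a single risk-neutral solution.
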